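# Sharp Convergence Rates for Performance Bounds in Quantum Feedback Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—Holtorf et al. bound the optimal cost of finite-horizon quantum feedback control by a sum-of-squares hierarchy, and they prove convergence when the value function is smooth. We remove the smoothness hypothesis and determine the worst-case rate. For finite-dimensional systems with polynomial costs and control constraints satisfying Putinar's condition, the bound of degree $d$ has error $O(1/d)$. The result extends to mixed states, inefficient detectors and, with auxiliary variables, arbitrary jump operators. If the state constraints certify positivity, the constant is independent of the Hilbert space dimension, provided that the numbers and norms of the operators and the form of the cost stay fixed. For one qubit under photon counting, the error is of exact order $1/d$ for every initial distribution.

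**Index Terms**—Quantum Control, Stochastic Optimal Control, Quantum Filtering, Sums of Squares, Convergence Rates

## I. Introduction

A continuously observed quantum device can be steered with its own measurement record [1], [2]. Optimal feedback laws are rarely computable, so one needs bounds on what any controller can achieve. Fidelity bounds for state preparation are given in [3]. For general polynomial costs, Holtorf, Schäfer, Arnold, Rackauckas and Edelman [4] introduced semidefinite programs whose values $J_d^*$ bound the optimal cost $J^*$ from below. Their Theorem 1 states that $J_d^*\uparrow J^*$ if the control constraints satisfy Putinar's condition and the value function is $\mathcal C^{1,2}$. It concerns pure states, perfect detectors and affine jump maps, and it gives no rate. As they note, duality results from classical control [5]–[7] suggest that its hypotheses can be weakened.

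The rates known to us for such control hierarchies concern deterministic systems under regularity hypotheses. Korda, Henrion and Jones [8] obtained $O(1/\log\log d)$. Schlosser, Tacchi and Lazarev [9] improved this to $O(1/\log d)$, and to a problem-dependent power of $d$ under further assumptions. Sharp degree bounds in Putinar's theorem have recently been given for a fixed polynomial [10]; see also [11]. They do not settle the control problem, where the polynomial to be certified changes with $d$.

We prove that $J^*-J_d^*=O(1/d)$ for the finite-horizon hierarchy of [4], under Putinar's condition and with no hypothesis on the value function (Theorem 1). The theorem also covers mixed states, inefficient detectors and, with auxiliary variables, all jump operators. For state constraints that certify positivity, its constant depends on the numbers and norms of the operators but not on their size (Corollary 1). The order $1/d$ cannot be improved, even for one fixed qubit problem with a known initial state (Theorem 2).

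The main idea is to build the subsolution and its certificate together. A sup-convolution of the value function has a certificate attached to each point, with an error quadratic in the distance from that point. Averaging against the square of a band-limited kernel turns these errors into a constant of order $1/d$. Sup-convolution is a standard tool for viscosity solutions [12], and making a subsolution robust before averaging it is Krylov's idea [13]. Squared kernels are used for static problems in [14], [15]. The dimension is removed by a weighted version of the spaces of observables used to reduce quantum filters [16].

Section II fixes notation and Section III states the control problem. Section IV proves the rate, and Section V applies it to other descriptions of the state space. Section VI gives the matching example, and Section VII concludes.

## II. Notation

**Linear algebra & analysis** – We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The Hermitian $n\times n$ matrices of unit trace form the affine space $D$. Its positive semidefinite elements, the density matrices, form $\bar B$. A pure state is a density matrix of rank one.

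**Algebraic geometry** – Polynomials in $\rho$ are real polynomials on $D$. For a set $\mathcal P$ of polynomials, $Q_d[\mathcal P]$ consists of the sums $s_0+\sum_{g\in\mathcal P}s_gg$ in which $s_0$ and the $s_g$ are sums of squares and each term has degree at most $d$. We write $f\preceq g$ if $g-f$ has such a certificate; the constraints and the degree are specified in context. Three elementary facts are used repeatedly.

- **(F1)** Inequalities between squares can be multiplied: $f_1^2\preceq g_1^2$ and $f_2^2\preceq g_2^2$ give $f_1^2f_2^2\preceq g_1^2f_2^2\preceq g_1^2g_2^2$.
- **(F2)** Suppose that the $z_j$ are affine, $r_j>0$ and $r_j^2-z_j^2\in Q_{d_0}[\mathcal P]$. Then $f=\sum_{|\alpha|\le R}f_\alpha z^\alpha$ satisfies $f+\sum|f_\alpha|r^\alpha\in Q_{2R+d_0}[\mathcal P]$. Indeed, $\mu=z^\alpha/r^\alpha$ has $\mu^2\preceq1$ by (F1), and $\pm2\mu\preceq1+\mu^2$.
- **(F3)** The integral of an integrable function with values in a finite-dimensional convex cone lies in that cone.

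## III. Quantum stochastic optimal control

Let $H(u)=H_0+\sum_{j=1}^Ku_jH_j$ with Hermitian $H_j$, and let
$$\mathcal L(u)\rho=-i[H(u),\rho]+\sum_{l=1}^L\Big(\sigma_l\rho\sigma_l^*-\tfrac12\{\sigma_l^*\sigma_l,\rho\}\Big).$$
Channel $l$ is observed with efficiency $\eta_l\in[0,1]$, by homodyne detection ($l\in\mathrm{HD}$) or by photon counting ($l\in\mathrm{PC}$). Put
$$\mathcal S_l\rho=\sqrt{\eta_l}\,(\sigma_l\rho+\rho\sigma_l^*)\quad(l\in \mathrm{HD}),\qquad \mathcal S_l\rho=\eta_l\,\sigma_l\rho\sigma_l^*\quad(l\in\mathrm{PC}),$$
$$\lambda_l(\rho)=\operatorname{tr}\mathcal S_l\rho,\qquad \mathcal G_l(\rho)=\mathcal S_l\rho-\lambda_l(\rho)\rho,\qquad b(\rho,u)=\mathcal L(u)\rho-\sum_{\mathrm{PC}}\mathcal G_l(\rho).$$
With $h_l(\rho)=\mathcal S_l\rho/\lambda_l(\rho)$, the conditional state obeys
$$d\rho_t=b(\rho_t,u_t)\,dt+\sum_{\mathrm{HD}}\mathcal G_l(\rho_t)\,dw_t^l+\sum_{\mathrm{PC}}\big(h_l(\rho_{t-})-\rho_{t-}\big)\,dn_t^l.\tag{QFE}$$
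Here the $w^l$ are independent Brownian motions and $n^l$ has intensity $\lambda_l(\rho_{t-})$. The generator is
$$\mathcal Aw=\partial_tw+\langle b,\nabla w\rangle+\tfrac12\sum_{\mathrm{HD}}\langle\mathcal G_l,\nabla^2w\,\mathcal G_l\rangle+\sum_{\mathrm{PC}}\lambda_l(\rho)\big(w(t,h_l(\rho))-w(t,\rho)\big).\tag{1}$$

We use the standard reference-measure construction [2], [17]. Under a measure $\mathbb Q$, the measurement records are independent Brownian motions $\tilde w^l$ and unit-rate Poisson processes $n^l$, independent of $\rho_0$. A control is admissible if it takes values in $U$ and is predictable with respect to $\rho_0$ and the records. The linear equation
$$d\varrho_t=\mathcal L(u_t)\varrho_t\,dt+\sum_{\mathrm{HD}}\mathcal S_l\varrho_t\,d\tilde w^l_t+\sum_{\mathrm{PC}}(\mathcal S_l\varrho_{t-}-\varrho_{t-})(dn_t^l-dt),\qquad\varrho_0=\rho_0,\tag{2}$$
has a positive semidefinite solution whose trace is a martingale. This trace is the density of the physical measure, under which $\rho_t=\varrho_t/\operatorname{tr}\varrho_t$ solves (QFE). The control problem is
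$$J^*=\inf_u\ \mathbb E\Big[\int_0^T\ell(\rho_t,u_t)\,dt+m(\rho_T)\Big],\qquad\rho_0\sim\nu_0.\tag{QSOCP}$$

**Assumption 1.** The law $\nu_0$ is supported in $B$, where either $B=\bar B$, or $B$ is the set of pure states and all $\eta_l=1$.

In both cases $B$ is invariant, since for perfect detectors (2) does not increase rank.

**Assumption 2.** The set $U=\{u:g(u)\ge0\ \forall g\in\mathcal U\}$ is nonempty, and the finite set $\mathcal U$ satisfies Putinar's condition: $A-|u|^2\in Q_d[\mathcal U]$ for some $A$ and $d$.

**Assumption 3.** There are polynomials $\ell^\circ,m^\circ$ and Hermitian matrices $O_1,\dots,O_q$ of norm at most one such that
$$\ell=\ell^\circ(\operatorname{tr}O_1\rho,\dots,\operatorname{tr}O_q\rho,u),\qquad m=m^\circ(\operatorname{tr}O_1\rho,\dots,\operatorname{tr}O_q\rho).$$

Every polynomial cost can be written in this form. Let $\Gamma$ bound all $\|H_j\|$ and $\|\sigma_l\|$. Throughout, $C$ denotes a positive constant that may change from line to line and depends only on
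$$T,\ K,\ L,\ \Gamma,\ \mathcal U,\ q,\ \ell^\circ,\ m^\circ,\ \text{and the number }\kappa\text{ of Assumption 4 below}.\tag{3}$$

For $t\le T$ and $\rho\in\bar B$, let $V(t,\rho)$ be the optimal cost from $\rho$ over a horizon $T-t$. For $t>T$, set $V(t,\rho)=m(\rho)+c_0(t-T)$, where $c_0=1+\sup_{\bar B\times U}|\mathcal Am+\ell|$. Assumption 3 and the chain rule give $c_0\le C$.

**Lemma 1.** *The function $V$ is continuous on $\mathbb R\times\bar B$ and $c_0$-Lipschitz in time, and $J^*=\int V(0,\cdot)\,d\nu_0$. For $s\in\mathbb R$, $\rho_0\in\bar B$, a constant control $u\in U$ and all small $h>0$,*
$$V(s,\rho_0)\le\mathbb E\Big[\int_0^h\ell(\rho_r,u)\,dr+V(s+h,\rho_h)\Big].\tag{4}$$

*Proof.* By Dynkin's formula, the cost over a horizon $\theta$ is $m(\rho_0)+\mathbb E\int_0^\theta(\mathcal Am+\ell)\,dr$. This gives the Lipschitz bound in time, and also (4) for $s\ge T$.

Under $\mathbb Q$, the cost is expressed through $\varrho_t$ and the extensions of $\ell$ and $m$ that are homogeneous of degree one in the state. These extensions are Lipschitz on the positive semidefinite cone. Since (2) is linear with bounded coefficients, the cost is Lipschitz in $\rho_0$, uniformly over controls and bounded horizons. Hence $V$ is continuous.

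It follows that a nearly optimal control for the nearest point of a fine finite net in $\bar B$ is nearly optimal for the actual state. Applying this measurable rule at time $0$ gives the formula for $J^*$. Applying it at time $h$ gives (4) for $s<T$. ∎

## IV. Convergence of the convex bounds

### A. The bounding problems

Let $\mathcal T=\{t,T-t\}$. The state constraints $\mathcal B$ need not describe $B$ exactly.

**Assumption 4.** The polynomials in $\mathcal B$ are nonnegative on $B$. For some $\kappa\ge1$, we have $\kappa^2-(\operatorname{tr}X\rho)^2\in Q_4[\mathcal B]$ for all Hermitian $X$ with $\|X\|\le1$.

For pure states, the choice $\mathcal B=\{\pm(1-\operatorname{tr}\rho^2)\}$ of [4] qualifies with $\kappa=\sqrt n$. Indeed,
$$n-(\operatorname{tr}X\rho)^2=n(1-\operatorname{tr}\rho^2)+\big(n\operatorname{tr}\rho^2-(\operatorname{tr}X\rho)^2\big),\tag{5}$$
and the last term is a nonnegative quadratic, hence a sum of squares. For $n\ge3$ these constraints also admit matrices that are not states, such as $\operatorname{diag}(\frac23,\frac23,-\frac13)$. Counting rates can be negative there, and the proof below allows for this.

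For each $l\in\mathrm{PC}$ we introduce a post-jump state $\rho_l'$.

- If $\mathcal S_l\neq0$ and $h_l$ is affine on $D$, as assumed in [4], put $\rho_l'=h_l(\rho)$.
- Otherwise $\rho_l'\in D$ is a new variable. We impose on it the constraints $\mathcal B$, and plus and minus the real and imaginary parts of the entries of $\lambda_l(\rho)\rho_l'-\mathcal S_l\rho$.

Let $\mathcal J$ collect the added constraints, and write $Q_d=Q_d[\mathcal T\cup\mathcal B\cup\mathcal U\cup\mathcal J]$. In both cases $\kappa^2-(\operatorname{tr}X\rho'_l)^2\in Q_4$ for $\|X\|\le1$. In the affine case this holds because $h_l(\bar B)\subset\bar B$, so that $\operatorname{tr}Xh_l(\rho)=\operatorname{tr}X'\rho$ with $\|X'\|\le1$.

With $\rho_l'$ in place of $h_l(\rho)$ in (1), the bounding problems are
$$J_d^*=\sup\Big\{\int w(0,\cdot)\,d\nu_0:\ w\in\mathbb R_d[t,\rho],\ \ \mathcal Aw+\ell\in Q_{d+2},\ \ m-w(T,\cdot)\in Q_d[\mathcal B]\Big\}.\tag{sosHJB$_d$}$$
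In the setting of [4], $\mathcal J$ is empty and this is the hierarchy defined there.

For $\rho\in B$, the added constraints are met by $\rho_l'=h_l(\rho)$ if $\lambda_l(\rho)>0$, and by $\rho_l'=\rho$ otherwise. Dynkin's formula therefore shows, as in [4, Lemma 2], that every feasible $w$ satisfies $w\le V$ on $[0,T]\times B$. Thus $J_d^*\le J_{d+1}^*\le J^*$.

### B. Certificates on the control set

For a single polynomial, the next lemma follows from the stronger result announced in [10, Thm. 2.2]. We need uniformity in the polynomial, so we give a direct proof. It uses Newman's rational approximation of $|x|$ [18].

**Lemma 2.** *Let $f\in\mathbb R[u]$ have degree and coefficients bounded in terms of (3). Then $f-\min_Uf+C\epsilon\in Q_{C/\epsilon}[\mathcal U]$ for $0<\epsilon\le1$.*

*Proof.* We may assume that $\min_Uf=0$ and, after scaling, that each $g\in\mathcal U$ satisfies $g\preceq1$. Put $F=f+\epsilon$.

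The polynomials that obey the given bounds and are nonnegative on $U$ form a compact semialgebraic set. This set is a finite union of basic closed sets [19, Thm. 2.7.2]. Over each of them, the system $u\in U$, $\epsilon\ge0$, $-F\ge0$, $\epsilon\ne0$ has no solution in $u$, $\epsilon$ and the coefficients. By the Krivine–Stengle Positivstellensatz [19, Thm. 4.4.2], some $-\epsilon^{2M}$ is then a combination of products of the inequality constraints with sum-of-squares multipliers. Fixing $\epsilon$ and the coefficients, we get
$$\sum_{I\subset\mathcal U}(s_IF-s_I')\,g_I=\epsilon^{2M},\qquad g_I=\prod_{g\in I}g.$$
Here $M\le C$, and $s_I,s_I'$ are sums of squares with degrees and coefficients bounded by $C$.

For an integer $J\ge1$, let
$$p(x)=\prod_{i=0}^J(x+2^{-i})^{2J},\qquad \tilde p(x)=x\big(p(x)-p(-x)\big).$$
Both are sums of squares. On $[0,1]$,
$$0\le\tilde p\le p,\qquad e^{-CJ^3}\le p\le e^{CJ^3},\qquad|\tilde p-xp|=xp(-x)\le2^{-J}p.$$
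The last bound is clear for $x\le2^{-J}$. For larger $x$, one factor of $p(-x)/p(x)$ is at most $3^{-2J}$.

A univariate polynomial of degree $r$ that is nonnegative on $[0,1]$ lies in $Q_{r+1}[x,1-x]$. The squares of the inequalities above therefore hold with $\preceq$ at $x=g$. Put
$$\Delta=\prod_{g\in\mathcal U}p(g),\qquad\tilde g_I=\prod_{g\in I}\tilde p(g)\prod_{g\notin I}p(g).$$
Telescoping and (F1) give $(\tilde g_I-\Delta g_I)^2\preceq C4^{-J}\Delta^2$ in degree $CJ^2$. For a suitable $J$ of order $\log(2/\epsilon)$, the polynomial $Z=\sum_I(s_IF-s_I')\tilde g_I-\epsilon^{2M}\Delta$ thus satisfies $Z^2\preceq\frac14\epsilon^{4M}\Delta^2$. Consequently $\Delta Z\succeq-\frac12\epsilon^{2M}\Delta^2$, and the sum of squares $s=\Delta\sum_Is_I\tilde g_I$ obeys
$$sF\succeq\tfrac12\epsilon^{2M}\Delta^2\succeq e^{-CJ^3},\qquad s\preceq e^{CJ^3}.$$

It remains to remove $s$. Scale $F$ to $G=F/C\preceq2$, and let $\mathsf T_j$ be the $j$th Chebyshev polynomial. The polynomial $2-x\mathsf T_j(1-x)^2$ is nonnegative for $x\le2$, so it lies in $Q_{2j+1}[2-x]$. Hence
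$$e^{-CJ^3}\mathsf T_j(1-G)^2\preceq sG\,\mathsf T_j(1-G)^2\preceq2s.$$
This gives $\mathsf T_j(1-G)^2\preceq A$, with $A=e^{CJ^3}$ independent of $j$.

Choose $j\le CJ^3/\sqrt\epsilon$ with $\mathsf T_j(1+\epsilon)^2\ge A+1$. By convexity, $\mathsf T_j(1+y)^2\ge Ay/\epsilon$ for $y\ge\epsilon$. So $x+\epsilon+\epsilon\mathsf T_j(1-x)^2/A$ is nonnegative on $\mathbb R$, and is a sum of squares. Substituting $x=G$ gives $G+2\epsilon\succeq0$ in degree $CJ^3/\sqrt\epsilon\le C/\epsilon$. ∎

### C. Coordinates adapted to the dynamics

Let $\mathfrak M$ be the list of the $p=1+K+L$ linear maps $\mathcal L(0)$, $-i[H_j,\cdot]$ for $j\ge1$, and $\mathcal S_l$.

**Lemma 3.** *There are Hermitian matrices $X_1,\dots,X_N$, including $I,O_1,\dots,O_q$, and weights $a_i\in(0,1]$ with $\|X_i\|\le a_i$ and $\sum_i\sqrt{a_i}\le C$, such that $\Pi Z=(\operatorname{tr}X_iZ)_{i\le N}$ satisfies*
$$|\Pi\mathcal MZ|\le C\,|\Pi Z|\qquad\text{for all }\mathcal M\in\mathfrak M\text{ and Hermitian }Z.$$

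*Proof.* The adjoint maps satisfy $\|\mathcal M^\dagger X\|\le\Lambda\|X\|$ with $\Lambda=1+2\Gamma+2L\Gamma^2$. Let $\mathcal X_0=(I,O_1,\dots,O_q)$, and let $\mathcal X_{r+1}$ list the matrices $\mathcal M^\dagger X/(4p^2\Lambda)$ for $\mathcal M\in\mathfrak M$ and $X\in\mathcal X_r$. The $(q+1)p^r$ members of $\mathcal X_r$ have norm at most $(2p)^{-2r}$, which we take as their weight. The square roots of all weights sum to $2(q+1)$.

The quadratic forms $F_R(Z)=\sum_{r\le R}\sum_{X\in\mathcal X_r}(\operatorname{tr}XZ)^2$ increase to a form $F_\infty$, and $F_R(\mathcal MZ)\le(4p^2\Lambda)^2F_\infty(Z)$. The convergence is uniform on the compact unit sphere of the quotient by $\ker F_\infty$. Hence $F_\infty\le2F_R$ for some $R$. Take the members of $\mathcal X_0,\dots,\mathcal X_R$. ∎

The number $N$ is uncontrolled, but no estimate below depends on it.

### D. Local certificates

Fix $\epsilon\in(0,1]$. Consider the vectors of polynomials
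$$x=\Pi\rho,\qquad x_l'=\Pi\rho_l',\qquad G_l=\Pi\mathcal G_l(\rho),\qquad\xi=\big(t,x,(x_l')_{l\in\mathrm{PC}}\big).$$
For a numerical vector $\zeta=(\tau,y,(y_l'))$ of the same shape as $\xi$, define the polynomials
$$E_\zeta=\epsilon+\frac{|\zeta-\xi|^2}{\epsilon},\qquad E_\zeta^T=\epsilon+\frac{(\tau-T)^2+|y-x|^2}{\epsilon}.$$
For a function $v(\tau,y)$, put
$$P_\zeta[v]=\partial_\tau v+\nabla v\cdot\Pi b(\rho,u)+\tfrac12\sum_{\mathrm{HD}}G_l^\top\nabla^2v\,G_l+\sum_{\mathrm{PC}}\lambda_l(\rho)\big(v(\tau,y_l')-v(\tau,y)\big)+\ell(\rho,u).$$
Here $\nabla=\nabla_y$, and the derivatives are evaluated at $(\tau,y)$. Thus $P_\zeta[v]$ is a polynomial in $(\rho,u)$ of bounded degree.

**Lemma 4.** *There is a locally semiconvex function $W$ on $\mathbb R\times\mathbb R^N$ such that:*

*(a) $|\nabla W|\le C$ and $|W|+|\partial_\tau W|\le C(1+|\tau|+|y|)$ almost everywhere, and $W+C|y|^2/\epsilon$ is convex in $y$;*

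*(b) $W(\tau,y)\ge V(s,\bar\rho)-C(\epsilon+|\tau-s|+|y-\Pi\bar\rho|)$ for all $(s,\bar\rho)\in\mathbb R\times\bar B$;*

*(c) $m-W(\tau,y)+CE_\zeta^T\in Q_C[\mathcal B]$ for all $\zeta$;*

*(d) $P_\zeta[W]+CE_\zeta\in Q_{C/\epsilon}$ for almost all $\zeta$.*

*Proof.* Fix a smooth function $\vartheta$ with bounded first and second derivatives, $|\vartheta|\le T+1$, and $\vartheta(\tau)=\tau$ on $[0,T]$. Let
$$\gamma(\tau)=\gamma_0e^{\beta(T+1-\vartheta(\tau))},\qquad\Phi(\tau,y)=\sqrt{\epsilon^2+\tau^2+|y|^2},$$
where $\gamma_0\ge2c_0$ and $\beta$ are constants chosen in Steps 2 and 5. Define
$$W(\tau,y)=\max_{s\in\mathbb R,\ \bar\rho\in\bar B}\big[V(s,\bar\rho)-\gamma(\tau)\,\Phi(\tau-s,\,y-\Pi\bar\rho)\big].$$
The maximum is attained by Lemma 1. Fix $\zeta$ and a maximizer $(s,\bar\rho)$. A bar denotes evaluation at $\bar\rho$. We write $\gamma=\gamma(\tau)$ and $\phi=\Phi(\tau-s,y-\bar x)\ge\epsilon$.

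Comparison with the candidate $(\tau,\bar\rho)$ gives $\gamma\phi\le c_0\phi+\gamma\Phi(0,y-\bar x)$, so
$$\phi\le C(1+|y|).\tag{6}$$
Maximizers are thus locally bounded, and $W$ is locally semiconvex. Moreover $W(\tau,\cdot)$ is $\gamma$-Lipschitz. Once $\gamma_0$ and $\beta$ are fixed, (a) and (b) follow from the definition, (6) and $\|\nabla^2\Phi\|\le1/\Phi$. The constants $C$ in Steps 1–4 do not depend on $\gamma_0$ or $\beta$.

*Step 1: certified Lipschitz estimates.* Call a vector $f$ of polynomials *bounded* if $|f|^2\preceq C$, and *small* if $|f|^2\preceq C(\phi^2+|\zeta-\xi|^2)$, in both cases in degree $C$. A sum of two small vectors is small. A product of a small and a bounded factor, one of them scalar, is small. If $f$ is small and $c$ is a numerical vector with $|c|\le1$, then
$$\frac{|f|^2}{\phi}\preceq C(\phi+E_\zeta),\qquad\pm\,c\cdot f\preceq\frac\phi2+\frac{|f|^2}{2\phi}\preceq C(\phi+E_\zeta).\tag{7}$$

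The quantities $x$, $x_l'$, $\lambda_l$ and $u$ are bounded; for instance, $|x|^2\preceq\kappa^2\sum a_i^2$. The vector $x-\bar x=(x-y)+(y-\bar x)$ is small. So is each $\Pi\mathcal M(\rho-\bar\rho)$, by Lemma 3 and because nonnegative quadratics are sums of squares. In particular $\lambda_l-\bar\lambda_l$ is small, since $I$ is among the $X_i$. Telescoping products now shows that the following are small:
$$G_l-\bar G_l,\qquad\Pi b(\rho,u)-\Pi b(\bar\rho,u),\qquad\ell(\rho,u)-\ell(\bar\rho,u),\qquad m(\rho)-m(\bar\rho).$$
Finally, $(\lambda_l-\bar\lambda_l)(y_l'-y)$ is small. Indeed, $\lambda_l-\bar\lambda_l$ is both small and bounded, and $y_l'-y$ is the bounded vector $x_l'-x$ plus a small one.

*Step 2: the terminal condition.* The estimate for $m$ uses only $\mathcal B$ and $|y-x|^2$. It gives $m(\rho)\succeq m(\bar\rho)-C(\phi+E_\zeta^T)$ in $Q_C[\mathcal B]$. By Lemma 1,
$$W(\tau,y)\le m(\bar\rho)+c_0|\tau-T|+(c_0-\gamma)\phi.$$
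Since $|\tau-T|\preceq E_\zeta^T$, a sufficiently large constant $\gamma_0$ yields (c).

*Step 3: an inequality for arbitrary diffusion vectors.* By Alexandrov's theorem [20, Ch. 6], $W$ has a second-order expansion at almost every point. Let $(\tau,y)$ be such a point. For $u\in U$ and $\mathbf v=(v_l)_{l\in\mathrm{HD}}$ with $v_l\in\mathbb R^N$, set
$$f(u)=\nabla W\cdot\Pi b(\bar\rho,u)+\ell(\bar\rho,u),\qquad \Psi(\mathbf v)=\tfrac12\sum_{\mathrm{HD}}\Big(v_l^\top\nabla^2W\,v_l+\frac\gamma\phi|v_l-\bar G_l|^2\Big).$$
We claim that
$$\partial_\tau W+f(u)+\Psi(\mathbf v)+\sum_{\mathrm{PC}}\bar\lambda_l\big[W(\tau,y+\Pi h_l(\bar\rho)-\bar x)-W(\tau,y)\big]\ge-\gamma'\phi,\tag{8}$$
where terms with $\bar\lambda_l=0$ are omitted.

Run (QFE) from $\bar\rho$ with the constant control $u$. Let
$$Z_h=\sum_{\mathrm{HD}}(v_l-\bar G_l)w_h^l,\qquad Y_h=y+\Pi\rho_h-\bar x+Z_h.$$
The definition of $W$ gives
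$$W(\tau+h,Y_h)\ge V(s+h,\rho_h)-\gamma(\tau+h)\,\Phi(\tau-s,\,y-\bar x+Z_h),$$
with equality at $h=0$. By (4) and Itô's formula for $\Phi$,
$$\liminf_{h\downarrow0}\frac{\mathbb E\,W(\tau+h,Y_h)-W(\tau,y)}h\ge-\ell(\bar\rho,u)-\gamma'\phi-\frac{\gamma}{2\phi}\sum_{\mathrm{HD}}|v_l-\bar G_l|^2.$$

To bound the left side from above, take a smooth majorant of $W$ with bounded second derivatives that touches $W$ at $(\tau,y)$. Using the second-order expansion and a partition of unity, we can make its Hessian there, and its values at the finitely many post-jump points in (8), arbitrarily close to those of $W$. At time zero, $Y$ has drift $\Pi b(\bar\rho,u)$, diffusion vectors $v_l$ and jump rates $\bar\lambda_l$. Dynkin's formula for the majorant now gives (8). Its jump terms are continuous also where $\lambda_l=0$, because the jumps are bounded.

*Step 4: from the inequality to a certificate.* Let $\Delta_l=W(\tau,y_l')-W(\tau,y)$ and $e_l=\Pi\mathcal S_l\bar\rho-\bar\lambda_ly_l'$. By the Lipschitz bound on $W$, the $l$th jump term of (8) is at most $\bar\lambda_l\Delta_l+\gamma(\bar\lambda_l\phi+|e_l|)$. We have the identity
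$$e_l=\big[\Pi\mathcal S_l(\bar\rho-\rho)+(\lambda_l-\bar\lambda_l)x_l'+\bar\lambda_l(x_l'-y_l')\big]-\Pi(\lambda_l\rho_l'-\mathcal S_l\rho).$$
The bracket is small. The entries of the last term either vanish or are linear combinations of the equality constraints in $\mathcal J$. Pairing with a unit vector parallel to $e_l$ and using (7) gives $|e_l|\preceq C(\phi+E_\zeta)$.

By (8), the quadratic $\Psi$ is bounded below, so $\Psi-\min\Psi$ is a sum of squares. Substituting the polynomials $G_l$ gives $\Psi((G_l))\succeq\min\Psi$. Lemma 2, applied to $f/\gamma$, gives $f\succeq\min_Uf-C\gamma\epsilon$ in degree $C/\epsilon$. Taking (8) at the minimizers of $f$ and $\Psi$, we obtain
$$\partial_\tau W+f(u)+\Psi((G_l))+\sum_{\mathrm{PC}}\bar\lambda_l\Delta_l\succeq-\gamma'\phi-C\gamma(\phi+E_\zeta).$$
The polynomial $P_\zeta[W]$ equals the left side plus
$$\nabla W\cdot\Pi\big(b(\rho,u)-b(\bar\rho,u)\big)+\ell(\rho,u)-\ell(\bar\rho,u)-\frac\gamma{2\phi}\sum_{\mathrm{HD}}|G_l-\bar G_l|^2+\sum_{\mathrm{PC}}(\lambda_l-\bar\lambda_l)\Delta_l.$$
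Here $|\nabla W|\le\gamma$, and $\Delta_l=\gamma\,c_l\cdot(y_l'-y)$ for some $|c_l|\le1$. Step 1 therefore applies to each term. For a constant $C_1$ independent of $\beta$, it gives
$$P_\zeta[W]\succeq-\gamma'\phi-C_1\gamma(\phi+E_\zeta).$$

*Step 5: the choice of $\beta$.* Take $\beta=C_1$, and let $\delta=\operatorname{dist}(\tau,[0,T])$. By (6) and the boundedness of $x$,
$$(\gamma'+C_1\gamma)\phi=C_1\gamma(1-\vartheta')\phi\le C\min(1,\delta)(1+|y|^2)\preceq C\delta+C|y-x|^2.$$
The constraints $\mathcal T$ give $\delta\preceq\tau-t$ if $\tau>T$, and $\delta\preceq t-\tau$ if $\tau<0$. In all cases $\delta\preceq E_\zeta$, and (d) follows. ∎

### E. The rate

We can now assemble the local certificates into a feasible point.

**Theorem 1.** *Under Assumptions 1–4 there is a constant $C$, depending only on (3), with the following property. For every $d\ge C$, problem (sosHJB$_d$) has a feasible point $w_d$ such that*
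$$0\le V-w_d\le C/d\quad\text{on }[0,T]\times B.$$
*In particular, $0\le J^*-J_d^*\le C/d$ for every initial distribution on $B$.*

*Proof. Step 1: the kernel.* Give the $i$th entries of $x$ and $x_l'$ the weight $a_i$, and give $t$ the weight $1$. For the entry $\xi_j$ of weight $a_j$, let $\omega_j=1/(\epsilon\sqrt{a_j})$. By Lemma 3,
$$\sum_j\omega_j^{-2}\le C\epsilon^2,\qquad\sum_ja_j\omega_j\le C/\epsilon.\tag{9}$$
Fix a real even $\chi\in\mathcal C_c^\infty(-1,1)$ with $\|\chi\|_{L^2}=1$. Let $k(\zeta)$ have the unitary Fourier transform $\prod_j\omega_j^{-1/2}\chi(\theta_j/\omega_j)$. Then $k$ is a real, even, entire Schwartz function, and $k^2$ is a product probability density. Plancherel's theorem gives
$$\|\partial^\alpha k\|_{L^2}\le\omega^\alpha,\qquad\|\zeta_j\partial^\alpha k\|_{L^2}\le(\alpha_j+\|\chi'\|_{L^2})\,\omega^\alpha/\omega_j.$$
With (9), this implies
$$\int|\zeta|^2k^2\,d\zeta\le C\epsilon^2,\qquad\big\|(1+|\zeta|)\,\partial^\alpha k\big\|_{L^2}\le C(2\omega)^\alpha.\tag{10}$$

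*Step 2: smoothing.* Put $v=W*k^2$ and $w=v*k^2$. Both are smooth functions of $(\tau,y)$ alone. Lemma 4(a) gives
$$|v|+|\partial_\tau v|\le C(1+|\zeta|),\qquad|\nabla v|\le C,\qquad|\partial_{y_i}\partial_{y_j}v|\le C\|\partial_{y_i}(k^2)\|_{L^1}\le C\omega_i.\tag{11}$$
Lemma 4(b) and (10) give
$$w(t,\Pi\rho)\ge V(t,\rho)-C\epsilon\quad\text{on }[0,T]\times\bar B.\tag{12}$$

The distributional Hessian of a locally semiconvex function is its pointwise Hessian plus a positive semidefinite singular measure [20, Ch. 6]. For the $y$-block, both parts can be integrated against translates of $k^2$, because $\nabla^2W+CI/\epsilon$ is a positive semidefinite tempered distribution. The singular part contributes a sum of squares to $P_\zeta[v]$. Averaging $E_\zeta$ or $E_\zeta^T$ against the even density $k^2$ only adds a constant of size at most $C\epsilon$. So Lemma 4(c), (d) and (F3) give, for every $\zeta$,
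$$F_\zeta:=P_\zeta[v]+CE_\zeta\in Q_{C/\epsilon},\qquad F_\zeta^T:=m-v(\tau,y)+CE_\zeta^T\in Q_C[\mathcal B].$$

Let $k_\zeta=k(\zeta-\xi)$, and regard $w$ as a function of $(t,x)$. The factors of $k$ for $y$ and for each $y_l'$ are the same, so $\int k_\zeta^2\,v(\tau,y_l')\,d\zeta=w(t,x_l')$. Since derivatives commute with convolution, we obtain the exact identity
$$\int k_\zeta^2\,F_\zeta\,d\zeta=\mathcal Aw+\ell+c,\tag{13}$$
where $c$ is a constant with $0\le c\le C\epsilon$.

*Step 3: a norm for truncation errors.* Treat the entries of $\xi$, $u$ and $\Pi\mathcal M\rho$, for $\mathcal M\in\mathfrak M$, as independent variables $z_j$. The quantities $\Pi b$, $G_l$, $\lambda_l$, $\ell$ and $m$ are polynomials in $z$, and (13) holds identically in $z$.

Assign the radius $r_j=Ca_i$ to each $i$th entry of $x$, $x_l'$ or $\Pi\mathcal M\rho$, and the radius $C$ to $t$ and to the entries of $u$. For large $C$ we have $r_j^2-z_j^2\in Q_C$, so (F2) is available. For a power series $f=\sum f_\alpha z^\alpha$, define the submultiplicative norms
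$$\|f\|_{(\theta)}=\sum_\alpha|f_\alpha|(\theta r)^\alpha,\qquad\theta\in\{1,4\}.$$
The truncation $f^{[R]}$ of $f$ at total degree $R$ satisfies $\|f-f^{[R]}\|_{(1)}\le4^{-R}\|f\|_{(4)}$.

The $i$th entries of $\Pi b$ and $G_l$ have norm at most $Ca_i$. Together with (9) and (11), this gives
$$\|F_\zeta\|_{(1)}+\|F_\zeta^T\|_{(1)}\le C(1+|\zeta|)^2/\epsilon.\tag{14}$$
It also gives $\|\mathcal Az^\alpha\|_{(1)}\le C(1+|\alpha|)^2r^\alpha$ for each monomial in $(t,x)$. Hence
$$\|\mathcal A(w-w^{[R]})\|_{(1)}\le C2^{-R}\|w\|_{(4)}.\tag{15}$$

The Taylor coefficients of $k_\zeta$ are $\pm\partial^\alpha k(\zeta)/\alpha!$. Minkowski's inequality, (9) and (10) yield
$$\Big(\int(1+|\zeta|)^2\|k_\zeta\|_{(4)}^2\,d\zeta\Big)^{1/2}\le C\exp\Big(8\sum_jr_j\omega_j\Big)\le e^{C/\epsilon}.\tag{16}$$
Thus the integral in (13) converges in $\|\cdot\|_{(1)}$. Since $w=\int k_\zeta^2\,v\,d\zeta$, we also have $\|w\|_{(4)}\le e^{C/\epsilon}$.

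*Step 4: truncation.* By (F3),
$$S=\int\big(k_\zeta^{[R]}\big)^2F_\zeta\,d\zeta\in Q_{2R+C/\epsilon}.$$
We have $\|k_\zeta^2-(k_\zeta^{[R]})^2\|_{(1)}\le2\cdot4^{-R}\|k_\zeta\|_{(4)}^2$. Combining this with (13)–(16) gives
$$\|\mathcal Aw^{[R]}+\ell+c-S\|_{(1)}+\|w-w^{[R]}\|_{(1)}\le2^{-R}e^{C/\epsilon}.$$
The right side is at most $\epsilon$ when $R$ is a sufficiently large multiple of $\lceil1/\epsilon\rceil$. The first error is a polynomial of degree at most $2R+C$, so (F2) absorbs it:
$$\mathcal Aw^{[R]}+\ell+C\epsilon\in Q_{C/\epsilon}.$$

For the terminal condition, keep only the factors of $k$ in $(\tau,y)$ and set $t=T$, which does not increase the norms. Then $\int k_\zeta^2F_\zeta^T\,d\tau\,dy=m-w(T,\cdot)+c'$ with $0\le c'\le C\epsilon$. The same truncation now involves only $x$, and it gives
$$m-w^{[R]}(T,\cdot)+C\epsilon\in Q_{C/\epsilon}[\mathcal B].$$

It follows that $w_d=w^{[R]}(t,\Pi\rho)+C\epsilon(t-T-1)$ is feasible whenever $d\ge C_2/\epsilon$, for a constant $C_2$ depending only on (3). The norm $\|\cdot\|_{(1)}$ dominates the supremum on $[0,T]\times\bar B$, so (12) gives $w_d\ge V-C\epsilon$ there. Taking $\epsilon=C_2/d$ completes the proof. ∎

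**Remark 1.** The bounds $J_d^*$ are valid for any larger class of non-anticipative controls for which Dynkin's formula holds. By Theorem 1, all such classes have the same optimal cost. The result therefore does not depend on our choice of the reference-measure formulation.

## V. Extensions

### A. Mixed states and imperfect measurements

For these problems, [4, Sec. V] proposes the inexpensive outer approximation $\mathcal B=\{1-\operatorname{tr}\rho^2\}$ and warns that it may add conservatism. By (5), it satisfies Assumption 4 with $B=\bar B$ and $\kappa=\sqrt n$. Theorem 1 shows that this conservatism vanishes at rate $O(1/d)$.

### B. Bounds that are uniform in the dimension

For fixed operator norms and cost polynomials, the dimension enters (3) only through $\kappa$. Two descriptions of the state space remove this dependence.

1. For pure states, let $\mathcal B$ consist of plus and minus the real and imaginary parts of the entries of $\rho^2-\rho$.
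2. For mixed states, impose positive semidefiniteness as a matrix constraint. That is, admit sums of terms $\psi^*\rho\psi$ in the certificates, with $\psi$ a complex polynomial vector and the same degree bound. Do likewise for each new variable $\rho_l'$.

Both descriptions lead to semidefinite programs.

**Corollary 1.** *Under Assumptions 1–3, use description 1 if $B$ is the set of pure states, and description 2 if $B=\bar B$. Then Theorem 1 holds with a constant that depends only on $T,K,L,\Gamma,\mathcal U,q,\ell^\circ$ and $m^\circ$, and not on $n$.*

*Proof.* Let $\|X\|\le1$ and $z=\operatorname{tr}X\rho$. The matrices $I\pm X$ are positive semidefinite, and
$$1\pm z=\operatorname{tr}\big((I\pm X)\rho\big)=\operatorname{tr}\big(\rho(I\pm X)\rho\big)+\operatorname{tr}\big((I\pm X)(\rho-\rho^2)\big).$$
The middle expression is a certificate for description 2, and the last is one for description 1. The identity
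$$2(1-z^2)=(1+z)^2(1-z)+(1-z)^2(1+z)$$
gives Assumption 4 with $\kappa=1$. The cones of description 2 are convex and stable under multiplication by squares, with the usual degree count, so Section IV applies to them unchanged. ∎

With these data fixed, accuracy $\delta$ is reached at degree $O(1/\delta)$. For each fixed $\delta$, the semidefinite program then has size polynomial in $n$.

## VI. Example

Consider a qubit with basis $e_0,e_1$ and Pauli matrices $\sigma_x,\sigma_y,\sigma_z$. The task is to prepare $e_1$:
$$H(u)=\tfrac u2\sigma_y,\qquad U=[-1,1],\qquad T=1,\qquad\ell=0,\qquad m(\rho)=1-e_1^*\rho e_1.$$
We take $\mathcal U=\{1-u^2\}$. Two perfect photon counters have the jump operators $\sigma_1=e_0e_0^*$ and $\sigma_2=e_0e_1^*$. Both jump maps are constant, so this model belongs to the class considered in [4].

The lower bound rests on Bernstein's theorem [21]: on a fixed interval $[-a,a]$, the best uniform approximation of $|x|$ by polynomials of degree $d$ has error of exact order $1/d$.

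**Lemma 5.** *There is $c>0$ such that, for all $d\ge1$, every trigonometric polynomial of degree at most $d$ differs from $|\sin\varphi|$ by at least $c/d$ somewhere on $[-\frac12,\frac12]$.*

*Proof.* Suppose that the error is $\delta$. The even part of the approximant is a polynomial of degree at most $2d$ in $x=\sin(\varphi/2)$. It is within $\delta$ of $2|x|\sqrt{1-x^2}$ for $|x|\le\sin\frac14$. Multiply it by the Taylor polynomial of degree $2d$ of $\frac12(1-x^2)^{-1/2}$. The product is within $\delta+16^{-d}$ of $|x|$. Bernstein's theorem gives the claim for large $d$, and monotonicity of the best error gives it for all $d$. ∎

**Theorem 2.** *For this problem there is $c>0$ such that $J^*-J_d^*\ge c/d$ for all $d\ge1$, all initial distributions on $B$, and all state constraints satisfying Assumption 4. Hence $J^*-J_d^*=\Theta(1/d)$.*

*Proof.* Since $\lambda_1+\lambda_2=1$, the clicks form a unit-rate Poisson process under every control. Each click resets the state to $e_0e_0^*$, and between clicks $b=-i[H(u),\rho]$. Let $\rho^\varphi$ be the projector onto $\cos\frac\varphi2\,e_0+\sin\frac\varphi2\,e_1$. On these states the dynamics between clicks are $\dot\varphi=u$, and
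$$m(\rho^\varphi)=\mu(\varphi):=\tfrac12(1+\cos\varphi).$$

If the last click occurs at time $r$, the terminal cost is at least $\mu(1-r)$. Equality holds if $u\equiv1$ or $u\equiv-1$ after the first click. Switching any control to either constant after the first click therefore does not increase its expected cost.

Fix $|\varphi|\le\frac12$. Take any control and switch it after the first click to the sign of $\varphi$, with either sign if $\varphi=0$. Under this constant control, the expected terminal cost from $(t,\rho^\varphi)$ is
$$G(t,\varphi)=e^{t-1}\mu(|\varphi|+1-t)+\int_0^{1-t}e^{-r}\mu(r)\,dr.$$

Let $w$ be feasible for (sosHJB$_d$). Let $\theta_1$ be the first click time, $\theta=\min(\theta_1+|\varphi|,1)$, and $\mathcal F_\theta$ the information available at time $\theta$. The process $w(t,\rho_t)$ is a submartingale with $w(1,\rho_1)\le m(\rho_1)$. Hence
$$Z=\mathbb E[m(\rho_1)\mid\mathcal F_\theta]-w(\theta,\rho_\theta)\ge0,\qquad\mathbb EZ\le\mathbb E\,m(\rho_1)-\int w(0,\cdot)\,d\nu_0.$$

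Consider the event that $\theta_1+|\varphi|\in[\frac12,1]$ and no click occurs in $(\theta_1,\theta]$. On it $\rho_\theta=\rho^\varphi$, and the law of $\theta$ restricted to it has density $e^{-t}$. Restrict $\mathbb EZ$ to this event and take the infimum over the original controls. This gives
$$0\le\int_{1/2}^1e^{-t}\big(G(t,\varphi)-w(t,\rho^\varphi)\big)\,dt\le J^*-\int w(0,\cdot)\,d\nu_0.$$

The integral of $e^{-t}w(t,\rho^\varphi)$ is a trigonometric polynomial in $\varphi$ of degree at most $d$. For some constants $A_0,A_1$,
$$\int_{1/2}^1e^{-t}G(t,\varphi)\,dt=A_0+A_1\cos\varphi-\frac{1-\cos\frac12}{2e}\,|\sin\varphi|.$$
Lemma 5 now gives $J^*-\int w(0,\cdot)\,d\nu_0\ge c/d$. The matching upper bound is Theorem 1. ∎

The same comparison of controls shows that $V(t,\rho^\varphi)=G(t,\varphi)$ for $|\varphi|\le\frac12$ and $0\le t\le1$. The value function thus has a kink at $\varphi=0$ for $t<1$, and [4, Thm. 1] does not apply. The lower bound uses only that $w$ is a polynomial subsolution, so stronger positivity certificates cannot improve the order.

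**Remark 2.** The uniform estimate of Theorem 1 is also sharp under homodyne detection alone. Keep $U$, $T$ and $\ell$, and take $H(u)=\frac u2\sigma_z$, one homodyne channel $\sigma_z$, and $m=\operatorname{tr}\sigma_x\rho$. Equation (2) gives $d\varrho_{01}=-(2+iu)\varrho_{01}\,dt$. At the pure state with $\rho_{01}=\frac12e^{-i\varphi}$ and $|\varphi|\le\frac12$, we get $V(0,\rho)=e^{-2}\cos(|\varphi|+1)$. By Lemma 5, every feasible $w_d$ has $\sup(V-w_d)\ge c/d$.

## VII. Conclusion

For finite-horizon problems with polynomial costs and control constraints satisfying Putinar's condition, the sum-of-squares bounds for quantum feedback control converge without any smoothness of the value function. Their worst-case error has exact order $1/d$, and one qubit attains it. When the state constraints certify positivity and the remaining data in (3) are fixed, the degree needed for a given accuracy is bounded independently of the Hilbert space dimension. The constant from our proof is large: it contains an exponential in $T$, so it is not a practical error estimate at low degree. We leave open its optimal growth in $T$, and whether the single constraint $\operatorname{tr}\rho^2=1$ also admits a constant independent of $n$.

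## References

[1] H. M. Wiseman and G. J. Milburn. *Quantum Measurement and Control*. Cambridge University Press, 2009.

[2] V. P. Belavkin. "Quantum stochastic calculus and quantum nonlinear filtering". *J. Multivariate Anal.* 42 (1992).

[3] E. O'Connor, H. Ma, and M. G. Genoni. "Bounding fidelity in quantum feedback control: theory and applications to Dicke state preparation". *Quantum Sci. Technol.* 10 (2025), 035049.

[4] F. Holtorf, F. Schäfer, J. Arnold, C. Rackauckas, and A. Edelman. "Performance bounds for quantum feedback control". *IEEE Trans. Automat. Control* 69 (2024), pp. 8057–8063. arXiv:2304.03366.

[5] W. H. Fleming and D. Vermes. "Convex duality approach to the optimal control of diffusions". *SIAM J. Control Optim.* 27 (1989).

[6] A. G. Bhatt and V. S. Borkar. "Occupation measures for controlled Markov processes: characterization and optimality". *Ann. Probab.* 24 (1996).

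[7] J. B. Lasserre, D. Henrion, C. Prieur, and E. Trélat. "Nonlinear optimal control via occupation measures and LMI-relaxations". *SIAM J. Control Optim.* 47 (2008).

[8] M. Korda, D. Henrion, and C. N. Jones. "Convergence rates of moment-sum-of-squares hierarchies for optimal control problems". *Systems Control Lett.* 100 (2017).

[9] C. Schlosser, M. Tacchi, and A. Lazarev. "Convergence rates for the moment-SoS hierarchy". arXiv:2402.00436.

[10] A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas, and J. Vera. "Optimal degree bounds for sum-of-squares representations". arXiv:2610.24638.

[11] Y. Zhao and T. Gan. "Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares". arXiv:2610.26976.

[12] M. G. Crandall, H. Ishii, and P.-L. Lions. "User's guide to viscosity solutions of second order partial differential equations". *Bull. Amer. Math. Soc.* 27 (1992).

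[13] N. V. Krylov. "On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients". *Probab. Theory Related Fields* 117 (2000).

[14] K. Fang and H. Fawzi. "The sum-of-squares hierarchy on the sphere and applications in quantum information theory". *Math. Program.* 190 (2021).

[15] S. Gribling, E. de Klerk, and J. C. Vera. "Squared polynomial approximation kernels for the hypercube: improved error bounds and implications for Lasserre hierarchies". arXiv:2605.31496.

[16] T. Grigoletto, C. Pellegrini, and F. Ticozzi. "Quantum model reduction for continuous-time quantum filters". Preprint, 2025.

[17] A. Barchielli and A. S. Holevo. "Constructing quantum measurement processes via classical stochastic calculus". *Stochastic Process. Appl.* 58 (1995).

[18] D. J. Newman. "Rational approximation to $|x|$". *Michigan Math. J.* 11 (1964).

[19] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

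[20] L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[21] S. Bernstein. "Sur la meilleure approximation de $|x|$ par des polynômes de degrés donnés". *Acta Math.* 37 (1914).
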